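\documentclass[11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\FP}{\operatorname{FP}}
\newcommand{\N}{\mathcal{N}}

\title{Planar Geometry of Three-Neuron Threshold-Linear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.} For competitive threshold-linear networks with three neurons and positive inputs, Curto, Langdon and Morrison determined how the set of fixed point supports can change while the graph of the network stays the same. Their argument uses oriented matroids. We give a short, self-contained proof in the same setting, namely the open set of networks belonging to a given graph. Each neuron is represented by two vectors in the plane, and one linear relation among these vectors reduces their bifurcation criterion to the question of whether two numbers with prescribed signs can add up to $1$. The same relation yields all dynamic regimes and all bifurcations for the sixteen graphs on three nodes, with no determinants and no search through mutations.

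\section{Introduction}

We consider threshold-linear networks (TLNs) on three neurons,
\begin{equation}\label{tln}
\dot x_i=-x_i+\Big[\sum_{j=1}^3W_{ij}x_j+b_i\Big]_+,\qquad i=1,2,3,
\end{equation}
where $[t]_+=\max\{t,0\}$ and $W_{ii}=0$. All networks in this paper are competitive with positive input: $W_{ij}<0$ for $i\ne j$, and $b_i>0$. A fixed point $x$ has \emph{support} $\{i:x_i>0\}$, and $\FP=\FP(W,b)$ is the collection of these supports. It never contains $\emptyset$, because $b_i>0$. We abbreviate $\{j,k\}$ to $jk$, and similarly for other subsets. Whenever $i,j,k$ appear together, they are $1,2,3$ in some order.

\medskip
\noindent{\it The graph of a TLN}

It is convenient to rescale the weights.

\begin{definition}
Let $A=(a_{ij})$ be the matrix with
\[
a_{ii}=0,\qquad a_{ij}=1+W_{ij}\,b_j/b_i\quad(i\neq j).
\]
For a directed graph $G$ on $\{1,2,3\}$, let $\N(G)$ be the set of networks such that, for $i\ne j$, we have $a_{ij}>0$ if $j\to i$ and $a_{ij}<0$ if $j\not\to i$.
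\end{definition}

Since $b_ia_{ij}=b_jW_{ij}+b_i$, this is the graph used in \cite{CLM}. As in that paper, $\N(G)$ is an open set, so the borderline networks with an off-diagonal $a_{ij}=0$ are left out. We use $(A,b)$ as coordinates on $\N(G)$. Competitiveness then says exactly that every $a_{ij}<1$.

\medskip
\noindent{\it Support bifurcations}

A \emph{dynamic regime} of $G$ is a value that $\FP$ takes on a nonempty open subset of $\N(G)$. Two distinct regimes are related by a \emph{support bifurcation} if they occupy the two sides of some piece of smooth hypersurface in $\N(G)$. The regimes and bifurcations are the vertices and edges of the \emph{bifurcation graph} of $G$. We write $\{ijk,jk\}\to\emptyset$ when these two supports disappear together, and $\{ijk\}\to\{jk\}$ when one replaces the other. In both cases all other supports are unchanged.

\begin{definition}
A node of $G$ is \emph{separating} if it has exactly one outgoing edge. A pair $jk$ is \emph{symmetric} if either $j\leftrightarrow k$ or there is no edge between $j$ and $k$. A symmetric pair is \emph{free} if at least one of its two nodes is non-separating.
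\end{definition}

\noindent{\it Classification of dynamic regimes}

The main theorem of Curto, Langdon and Morrison \cite[Theorem 5.1]{CLM} states that a bifurcation $\{ijk,jk\}\to\emptyset$ or $\{ijk\}\to\{jk\}$ can occur precisely when $jk$ is free. It is Theorem~\ref{main} below. Their proof encodes the network by the signs of $35$ determinants, shows that these are distinct irreducible polynomials, and then applies Grassmann--Pl\"ucker relations on slices of the parameter space. To list all regimes and bifurcations, they also explore the mutations of the resulting oriented matroids for each graph, using a theorem of Roudneff and Sturmfels \cite{RS}. We know of no other proof of the criterion.

Our proof consists of a change of variables, the identity \eqref{key}, and a parity count. It also gives the complete classification as a single rule (Theorem~\ref{classification}), which is written out in Table~\ref{table}. The table recovers the counts stated in \cite{CLM}: five graphs have a single regime, and none has more than four. It is derived independently, and we have not matched it entry by entry with the figures there.

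\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\hline
Edges of $G$ & Free pairs & Shape & Dynamic regimes\\
\hline
$1\to3,\ 2\to3$ & none & point & $\{3\}$\\
$1\to2,\ 1\to3,\ 2\to3$ & none & point & $\{3\}$\\
$1\to2,\ 2\to3,\ 3\to1$ & none & point & $\{123\}$\\
$1\leftrightarrow2,\ 3\to1$ & none & point & $\{12\}$\\
$1\leftrightarrow2,\ 3\to1,\ 3\to2$ & none & point & $\{12\}$\\
\hline
$1\to2,\ 1\to3$ & $23$ & edge & $\{2,3,123\}$, $\{2,3,23\}$\\
$1\to2,\ 2\to3$ & $13$ & edge & $\{3\}$, $\{3,13,123\}$\\
$1\leftrightarrow2,\ 1\to3,\ 2\to3$ & $12$ & edge & $\{3\}$, $\{3,12,123\}$\\
$1\leftrightarrow2,\ 2\to3,\ 3\to1$ & $12$ & edge & $\{123\}$, $\{12\}$\\
\hline
$1\to2$ & $13,23$ & square & $\{2,3,123\}$, $\{2,3,13\}$,\\
 & & & $\{2,3,13,23,123\}$, $\{2,3,23\}$\\
$1\leftrightarrow2,\ 2\to3$ & $12,13$ & square & $\{3\}$, $\{3,12,123\}$, $\{3,12,13\}$, $\{3,13,123\}$\\
$1\leftrightarrow2,\ 1\leftrightarrow3,\ 2\to3$ & $12,13$ & square & $\{123\}$, $\{12\}$, $\{12,13,123\}$, $\{13\}$\\
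\hline
$1\leftrightarrow2$ & $13,23$ & star & $\{3,12,123\}$; $\{3,12,13\}$, $\{3,12,23\}$\\
$1\leftrightarrow2,\ 2\leftrightarrow3$ & $12,23$ & star & $\{12,23,123\}$; $\{12\}$, $\{23\}$\\
all six & all & star & $\{123\}$; $\{12\}$, $\{13\}$, $\{23\}$\\
none & all & star & $\{1,2,3,12,13,23,123\}$; $\{1,2,3,12,13\}$,\\
 & & & $\{1,2,3,12,23\}$, $\{1,2,3,13,23\}$\\
\hline
\end{tabular}
\medskip
\caption{Bifurcation graphs of the sixteen directed graphs on three nodes. The vertices of a square are listed in cyclic order, and the center of a star is listed first.}
\label{table}
\end{table}

Several ingredients have precedents, although we prove everything we use. Lemma~\ref{planar} is a projected form of the complementary cones of a linear complementarity problem \cite{CPS}, which were applied to bifurcations in \cite{CMF}. Zero-diagonal matrices, and inequalities like the one in Lemma~\ref{supports}(b), are standard in the classification of three-strategy replicator equations \cite{ECZ}; see \cite{MLZ} for the related classification of competitive Lotka--Volterra systems. The rule for sinks and the oddness of $|\FP|$ are known for TLNs, as is the use of parity to detect a full support \cite{CGM,robust}. Our proof of parity is the planar case of the octahedron lemma \cite{BM,DHST}. The graphs with a single regime were found for any number of neurons in \cite{robust}, which also exhibits the regimes of three of the other graphs in the table.

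Section 2 introduces the planar vectors and reads the supports from them. Section 3 proves the bifurcation criterion, and Section 4 deduces the classification.

\section{The planar configuration of a threshold-linear network}

In this section we describe $\FP$ by linear relations in the plane. Fix unit vectors $e_1,e_2,e_3\in\mathbb R^2$ at angles of $120^\circ$, so that $\sum c_ie_i=0$ if and only if $c_1=c_2=c_3$. For a network in $\N(G)$, the columns of $A$ define three more vectors,
\[
u_k=a_{ik}e_i+a_{jk}e_j .
\]
Both coefficients are nonzero, so $u_k$ is linearly independent of $e_i$, and also of $e_j$.

\begin{lemma}\label{planar}
A nonempty set $\sigma$ belongs to $\FP$ if and only if there is a relation
\begin{equation}\label{relation}
\sum_{i\in\sigma}p_iu_i+\sum_{i\notin\sigma}z_ie_i=0\qquad\text{with } p_i>0,\ z_i\ge0 .
\end{equation}
In particular, $\FP$ depends only on $A$.
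\end{lemma}

\begin{proof}
Put $p_i=x_i/b_i$ and $z_i=(x_i-\sum_jW_{ij}x_j-b_i)/b_i$. With $\mathbf 1=(1,1,1)^T$, the definition of $z$ becomes
\begin{equation}\label{lcp}
Ap+z=(p_1+p_2+p_3-1)\,\mathbf 1 .
\end{equation}
By \eqref{tln}, $x$ is a fixed point with support $\sigma$ exactly when $p_i>0=z_i$ for $i\in\sigma$ and $p_i=0\le z_i$ for $i\notin\sigma$. For $p$ and $z$ of this form, \eqref{relation} says that $Ap+z=c\mathbf 1$ for some $c$. So \eqref{lcp} implies \eqref{relation}. Conversely, suppose $Ap+z=c\mathbf 1$. Any row $i\in\sigma$ gives $c=\sum_ja_{ij}p_j<\sum_jp_j$, and dividing $p$ and $z$ by $\sum_jp_j-c$ produces a solution of \eqref{lcp}.
\end{proof}

Because $e_j+e_k=-e_i$, we have
\begin{equation}\label{key}
\frac{u_j}{a_{kj}}+\frac{u_k}{a_{jk}}=q_ie_i,\qquad\text{where}\quad q_i:=\frac{a_{ij}}{a_{kj}}+\frac{a_{ik}}{a_{jk}}-1 .
\end{equation}

\begin{lemma}\label{supports}
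For every network in $\N(G)$:
\begin{enumerate}
\item[(a)] $\{k\}\in\FP$ if and only if $k$ is a sink, that is, has no outgoing edge;
\item[(b)] $jk\in\FP$ if and only if $jk$ is symmetric and $a_{jk}q_i\le0$;
\item[(c)] if $q_i\ne0$ for every symmetric pair $jk$, then $|\FP|$ is odd.
\end{enumerate}
\end{lemma}

\begin{proof}
The triples $u_k,e_i,e_j$ and $u_k,u_j,e_i$ each span the plane. Up to scale, their only relations are therefore
\[
u_k-a_{ik}e_i-a_{jk}e_j=0,\qquad u_k+\frac{a_{jk}}{a_{kj}}\,u_j-a_{jk}q_i\,e_i=0 .
\]
Lemma~\ref{planar} now gives (a) and (b).

For (c), let $T_\sigma$ be the triangle with vertices $u_i$ ($i\in\sigma$) and $e_i$ ($i\notin\sigma$). The origin lies on no side of these eight triangles. Indeed, sides of the form $[e_j,e_k]$ and $[e_j,u_k]$ have independent endpoints, and by the second relation above, $0\in[u_j,u_k]$ would force $jk$ to be symmetric with $q_i=0$. Hence, by Lemma~\ref{planar}, a nonempty $\sigma$ lies in $\FP$ if and only if $0\in T_\sigma$.

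Draw a ray from the origin that avoids all the vertices. It meets exactly one side of $T_\sigma$ if $0\in T_\sigma$, and zero or two sides otherwise (also when the vertices are collinear). Each side belongs to two triangles, since there are two choices for the third vertex. So the number of $\sigma$ with $0\in T_\sigma$ is even. One of them is $\sigma=\emptyset$, and the others form $\FP$.
\end{proof}

\section{Walls and support bifurcations}

We now locate the bifurcations. For each symmetric pair $jk$, define the \emph{wall}
\[
Z_{jk}=\{q_i=0\}\subset\N(G),
\]
which may be empty. Note that $\partial q_i/\partial a_{ik}=1/a_{jk}\ne0$, while $q_k$ does not involve $a_{ik}$. Thus the Jacobian of $(q_i,q_k)$ with respect to $(a_{ik},a_{ki})$ is diagonal and invertible. It follows that a nonempty wall $Z_{jk}$ is a smooth hypersurface across which $q_i$ changes sign, and that two walls can only meet transversally, in codimension two.

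\begin{lemma}\label{crossing}
The support bifurcations are exactly the crossings of a wall $Z_{jk}$ at a point lying on no other wall. Such a crossing changes the membership in $\FP$ of $jk$, of $ijk$, and of nothing else.
\end{lemma}

\begin{proof}
By Lemma~\ref{supports}, $\FP$ is locally constant off the walls. A piece of hypersurface between two regimes is therefore covered by walls, and for dimension reasons it has a point on only one of them. When $Z_{jk}$ alone is crossed, parts (a) and (b) of the lemma show that $jk$ changes membership and no other proper subset does. By part (c), $ijk$ changes membership too.
\end{proof}

The walls depend only on the ratio of the two off-diagonal entries in each column of $A$. The ratio $a_{ik}/a_{jk}$ is negative if $k$ is separating and positive if it is not. \emph{Subject to these signs, the three ratios take arbitrary and independent values on $\N(G)$}, because the remaining constraint $a_{ij}<1$ can be met by scaling the columns down.

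\begin{theorem}[{\cite[Theorem 5.1]{CLM}}]\label{main}
Let $G$ be a directed graph on three nodes. A support bifurcation of the form $\{ijk,jk\}\to\emptyset$ or $\{ijk\}\to\{jk\}$ occurs in $\N(G)$ if and only if $jk$ is free, that is,
\begin{enumerate}
\item $j\leftrightarrow k$ or there is no edge between $j$ and $k$, and
\item at least one of $j,k$ is non-separating.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{crossing}, such a bifurcation occurs if and only if $jk$ is symmetric and $Z_{jk}\neq\emptyset$. The equation of $Z_{jk}$ is
\begin{equation}\label{wall}
\frac{a_{ij}}{a_{kj}}+\frac{a_{ik}}{a_{jk}}=1 .
\end{equation}
The two terms range independently over half-lines $(-\infty,0)$ or $(0,\infty)$. Their sum can equal $1$ if and only if they are not both negative, that is, if and only if $j$ and $k$ are not both separating.
\end{proof}

\begin{remark}
Equation \eqref{wall} also shows how to produce the bifurcation, for any fixed $b$, in terms of the parameters of \cite{CLM},
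\[
\Delta^{ij}_k:=b_jW_{ik}-b_iW_{jk}=\frac{b_ib_j}{b_k}\,(a_{ik}-a_{jk}).
\]
Let $jk$ be free with $k$ non-separating, and start anywhere in $\N(G)$. Changing $W_{ik}$ and $W_{jk}$ gives $a_{ik}/a_{jk}$ any positive value. These two weights therefore suffice to reach the wall exactly when $a_{ij}/a_{kj}<1$, or equivalently $a_{kj}\Delta^{ik}_j<0$. This condition is automatic if $j$ is separating, and otherwise it can be arranged first by changing $W_{ij}$ and $W_{kj}$. This is the two-step procedure of \cite[Section 5]{CLM}. Finally, $\partial(a_{jk}q_i)/\partial a_{ik}=1$, so crossing the wall by raising $W_{ik}$, and with it $\Delta^{ij}_k$, always removes $jk$ from $\FP$.
\end{remark}

\section{Bifurcation graphs on three nodes}

It remains to decide which free pairs can be supports at the same time. In terms of the ratios $r_1=a_{31}/a_{21}$, $r_2=a_{12}/a_{32}$ and $r_3=a_{23}/a_{13}$, we have the cyclically symmetric formulas
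\begin{equation}\label{cyclic}
q_1=r_2+\frac1{r_3}-1,\qquad q_2=r_3+\frac1{r_1}-1,\qquad q_3=r_1+\frac1{r_2}-1 .
\end{equation}

\begin{theorem}\label{classification}
Let $G$ be a directed graph on three nodes. Each dynamic regime of $G$ consists of the sinks, the bidirectional pairs that are not free, a set $S$ of free pairs, and the support $123$ when it is needed to make the total odd. The sets $S$ that occur are exactly the following.
\begin{enumerate}
\item If $G$ has a one-way edge: all sets of free pairs.
\item If $G$ has no one-way edge and one or three bidirectional pairs: the sets containing at most one free pair.
\item If $G$ has no one-way edge and zero or two bidirectional pairs: the sets omitting at most one free pair.
\end{enumerate}
Two regimes are related by a support bifurcation if and only if their sets $S$ differ by adding or removing one pair.
\end{theorem}

\begin{proof}
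A symmetric pair $jk$ that is not free has $q_i<0$ throughout $\N(G)$. So the first assertion follows from Lemma~\ref{supports}. By Lemma~\ref{crossing} and Theorem~\ref{main}, every bifurcation adds or removes one free pair, and every free pair is added or removed by some bifurcation.

\emph{Suppose $G$ has a one-way edge}, say between $2$ and $3$. If at most one pair is free, there is nothing more to prove. Otherwise the free pairs are $12$ and $13$, and
\[
r_1r_2r_3=\frac{a_{12}}{a_{21}}\cdot\frac{a_{31}}{a_{13}}\cdot\frac{a_{23}}{a_{32}}<0 .
\]
Some node is non-separating, so exactly one $r_k$ is negative. Hence $\N(G)$ contains a network for which $(r_1,r_2,r_3)$ is a cyclic shift of $(-1,\tfrac12,2)$. There $q_2=q_3=0$, by \eqref{cyclic}. The two walls cross transversally at this network, so all four sets $S$ and all four bifurcations occur near it.

\emph{Suppose $G$ has no one-way edge.} If $G$ is empty or complete, all pairs are free and all $r_k$ are positive. Then
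\[
q_2<0\ \Longrightarrow\ r_1>1\ \Longrightarrow\ q_3>0,
\]
and by cyclic symmetry at most one $q_i$ is negative. Otherwise $G$ has exactly one non-separating node, say $1$. The free pairs are $12$ and $13$, and $r_2,r_3<0<r_1$. Then
\[
q_2>0\ \Longrightarrow\ r_1<1\ \Longrightarrow\ q_3<0,
\]
so at most one of $q_2,q_3$ is positive. Here the free pairs are both edgeless if $G$ has one bidirectional pair, and both bidirectional if it has two.

Off the walls, a bidirectional pair $jk$ is a support exactly when $q_i<0$, and an edgeless pair exactly when $q_i>0$. So only the sets listed in (2) and (3) can occur. Under adding or removing a pair, these sets form a star with exactly one edge for each free pair. Every free pair takes part in some bifurcation, so the whole star is realized.
\end{proof}

Since $\FP$ depends only on $A$, every regime and every bifurcation in Table~\ref{table} is realized for each fixed positive input $b$.

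\begin{example}
The network of \cite[Example 2.2]{CLM} is
\[
W=\begin{bmatrix}0&-0.97&-1.47\\-0.65&0&-0.57\\-1.34&-1.45&0\end{bmatrix},\qquad
b=\begin{bmatrix}0.49\\0.40\\0.62\end{bmatrix}.
\]
Its graph is $1\leftrightarrow2\leftrightarrow3$, which has no sinks and has free pairs $12$ and $23$. We find $q_1\approx-5.16$ and $q_3\approx-0.98$. Both pairs are therefore supports, and parity gives $\FP=\{12,23,123\}$. Raising $W_{13}$ leaves $q_3$ unchanged, and preserves the graph as long as $W_{13}<-b_1/b_3\approx-0.79$. The wall $q_1=0$ is crossed at $W_{13}\approx-0.995$, where the bifurcation $\{123,23\}\to\emptyset$ leaves $\FP=\{12\}$.
\end{example}

\begin{thebibliography}{10}

\bibitem{BM}
I.~B\'ar\'any and J.~Matou\v{s}ek.
Quadratically many colorful simplices.
\emph{SIAM J. Discrete Math.}, 21, 2007.

\bibitem{CMF}
F.~Casta\~nos, F.~A. Miranda-Villatoro, and A.~Franci.
A notion of equivalence for linear complementarity problems with application to the design of non-smooth bifurcations.
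arXiv:1911.03774, 2019.

\bibitem{CPS}
R.~W. Cottle, J.-S. Pang, and R.~E. Stone.
\emph{The Linear Complementarity Problem}.
Academic Press, 1992.

\bibitem{CGM}
C.~Curto, J.~Geneson, and K.~Morrison.
Fixed points of competitive threshold-linear networks.
\emph{Neural Comput.}, 31:94--155, 2019.

\bibitem{robust}
C.~Curto, C.~Langdon, and K.~Morrison.
Robust motifs of threshold-linear networks.
arXiv:1902.10270, 2019.

\bibitem{CLM}
C.~Curto, C.~Langdon, and K.~Morrison.
Combinatorial geometry of threshold-linear networks.
arXiv:2008.01032, 2020.

\bibitem{DHST}
A.~Deza, S.~Huang, T.~Stephen, and T.~Terlaky.
Colourful simplicial depth.
\emph{Discrete Comput. Geom.}, 35, 2006.

\bibitem{RS}
J.-P. Roudneff and B.~Sturmfels.
Simplicial cells in arrangements and mutations of oriented matroids.
\emph{Geom. Dedicata}, 27, 1988.

\bibitem{ECZ}
E.~C. Zeeman.
Population dynamics from game theory.
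In \emph{Global Theory of Dynamical Systems}, Lecture Notes in Math. 819. Springer, 1980.

\bibitem{MLZ}
M.~L. Zeeman.
Hopf bifurcations in competitive three-dimensional Lotka--Volterra systems.
\emph{Dynam. Stability Systems}, 8, 1993.

\end{thebibliography}
\end{document}
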